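# EXACT CONVEX FORMULATIONS OF DATA ASSIMILATION PROBLEMS FOR HAMILTON–JACOBI EQUATIONS AND BOUNDS ON THEIR SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article bounds the size of exact convex programs for data assimilation and data reconciliation under a one-dimensional Hamilton–Jacobi equation with a concave Hamiltonian. The data are affine on $n$ line segments, which may cross or overlap. Claudel and Bayen wrote the model constraints as infinitely many convex inequalities, and as $O(n^2)$ linear inequalities for triangular Hamiltonians. For every piecewise affine concave Hamiltonian with $K\ge2$ pieces, we construct an exact linear formulation, with auxiliary variables, of size $O(K(n+h\log h))$. Here $h$ is the number of connected components of the union of the segments. For fixed $K$ and connected data the size is $O(n)$, which is optimal. For every finite concave Hamiltonian, we give an exact convex formulation with $O(n^2)$ constraints, which is of second-order cone type for the Greenshields model. We prove that quadratic growth cannot be avoided in general, either by polynomial formulations or by convex formulations that use the Hamiltonian only through its hypograph.

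## 1. Introduction

**1.1. Motivation.** Measurements of a distributed parameter system seldom agree with its model. *Data reconciliation* looks for the state allowed by the model that is nearest to the measurements, and *data assimilation* exchanges these two roles. For a Hamilton–Jacobi (HJ) equation with a concave Hamiltonian and piecewise affine (PWA) data, Claudel and Bayen [10] proved that both problems are convex. Their program has infinitely many constraints in general [10, Proposition 5.3]. For triangular Hamiltonians, they reduced it to a few linear inequalities for each pair of affine pieces [10, Proposition 6.2].

This framework has since been applied to other estimation problems [11] and to networks [7, 14]. The constraints for internal data in [7] are still listed pair by pair, so their number is quadratic. It is noted in [7, 14] that PWA Hamiltonians also lead to linear constraints, and [14] proposes to approximate other Hamiltonians, such as that of Greenshields, by PWA ones. More economical conditions are classical for a triangular Hamiltonian with boundary data only [16], and redundant Lax–Hopf terms can be dropped in forward simulation [19]. We know of no earlier subquadratic formulation for arbitrary internal data, even in the triangular case.

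Let the data be affine on $n$ segments whose union has $h$ connected components. We prove the following results.

1. For every concave Hamiltonian $\psi:\mathbb R\to\mathbb R$, the model constraints are equivalent to $O(n^2)$ linear inequalities and at most $n^2$ scalar constraints $q\le\psi(\rho)$ (Theorem 3.2).
2. If $\psi$ is PWA with $K\ge 2$ pieces, they are equivalent to $O(K(n+h\log h))$ linear constraints with at most four variables each, however many times the segments cross (Theorem 5.2). This is the main result. In the triangular case it lowers $O(n^2)$ to $O(n\log n)$ for all data, and to the optimal $O(n)$ for connected data.
3. For an explicit $C^1$ Hamiltonian and suitable data, every exact polynomial formulation has quadratic size. The number of constraints $q\le\psi(\rho)$ in item 1 is also of optimal order among convex formulations whose other constraints do not depend on $\psi$ (Propositions 6.2 and 6.3).

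Several tools come from elsewhere. Removing an infinite family of constraints by duality is standard in robust optimization [4]. Projecting vertices in four directions and splitting along median lines are devices of Clarkson, Kapoor, and Vaidya [9] for shortest paths among disjoint obstacles. Related graphs are used in isotonic regression [20], and bounds in terms of the number of obstacles appear in [8]. Our merging procedure follows the idea behind the decompositions of Guillemot and Marx [12] and twin-width [6]. For rays inside a single simple polygon, a linear bound like that of Proposition 4.6 is implicit in [13] combined with [3]. We give a direct proof for any number of components.

Section 2 sets up the problem, and section 3 treats general concave Hamiltonians. Section 4 studies monotone functions on a union of segments. Section 5 derives the linear programs, and section 6 proves the lower bounds.

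## 2. Scalar Hamilton–Jacobi equations and model constraints

**2.1. Value conditions.** Throughout, $\psi:\mathbb R\to\mathbb R$ is concave, and the model is

$$\partial_t\mathbf M-\psi(-\partial_x\mathbf M)=0. \tag{2.1}$$

We denote by $\mathcal A$ the class of such Hamiltonians that are affine near $-\infty$ and near $+\infty$. A Lipschitz concave function on a compact interval of densities extends to a member of $\mathcal A$.

**DEFINITION 2.1** (PWA value condition). *Let $S_1,\dots,S_n$ be fixed compact segments of the $(t,x)$ plane, possibly reduced to points. Let $\mathbf c_i$ be affine on $S_i$ and $+\infty$ elsewhere, and put $\mathbf c=\min_i\mathbf c_i$. The decision variable $v$ lists the values of each $\mathbf c_i$ at the endpoints of $S_i$.*

We write $\Gamma=\bigcup_iS_i$. The set of all endpoints is $V$, and the number of connected components of $\Gamma$ is $h$. No general position assumption is made.

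As in [1, 10], the solution associated with $\mathbf c$ is defined by the Lax–Hopf formula

$$\mathbf M_{\mathbf c}(t,x)=\inf_{T\ge0,\ u\in\operatorname{Dom}\varphi^*}\big(\mathbf c(t-T,x+Tu)+T\varphi^*(u)\big),\qquad \varphi^*(u)=\sup_\rho\,(\rho u+\psi(\rho)). \tag{2.2}$$

**DEFINITION 2.2** (model constraints). *The set $\mathcal M(\psi)$ consists of all $v$ such that $\mathbf M_{\mathbf c}=\mathbf c_j$ on $S_j$ for every $j$.*

This is the set studied in [10].

**2.2. Compatibility conditions.** For $g=(\rho,q)$, put $\ell_g(t,x)=qt-\rho x$. Define

$$\operatorname{Hyp}\psi=\{(\rho,q):q\le\psi(\rho)\},\qquad \sigma(z)=\sup_{g\in\operatorname{Hyp}\psi}\ell_g(z).$$

The next statement is [10, Proposition 3.6] written in the classical two-point form of [15].

**PROPOSITION 2.3** (two-point conditions). *We have $v\in\mathcal M(\psi)$ if and only if, for all $i,j$,*

$$\mathbf c_j(b)-\mathbf c_i(a)\le\sigma(b-a)\qquad\forall a\in S_i,\ \forall b\in S_j. \tag{2.3}$$

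*Proof.* For $T>0$ we have $\sigma(T,X)=T\varphi^*(-X/T)$. Moreover $\sigma(0,0)=0$, and $\sigma=+\infty$ at all other points with $T\le0$. Thus (2.2) reads $\mathbf M_{\mathbf c}(b)=\inf_a(\mathbf c(a)+\sigma(b-a))$. Taking $a=b$ gives $\mathbf M_{\mathbf c}\le\mathbf c_j$, and (2.3) is the reverse inequality on $S_j$. □

In particular, the restriction of $\ell_g$ to the segments belongs to $\mathcal M(\psi)$ for every $g\in\operatorname{Hyp}\psi$.

**2.3. Data assimilation and data reconciliation problems.** Let $\mathcal F$ be the convex set of decision variables allowed by the observations. Following [10], both problems are contained in the program

$$\text{minimize }\|v-v'\|\quad\text{subject to } v\in\mathcal M(\psi),\ v'\in\mathcal F. \tag{2.4}$$

At an optimum, $v$ solves the reconciliation problem and $v'$ solves the assimilation problem. Imposing $v=v'$ gives the feasibility problem.

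**DEFINITION 2.4** (exact formulation). *An exact formulation of $\mathcal M(\psi)$ is a finite system of constraints on $v$ and on auxiliary variables whose solution set projects onto $\mathcal M(\psi)$. If the constraints are linear or polynomial, its size is the number of nonzero coefficients.*

An exact formulation can be substituted in all three problems without changing their solutions.

## 3. Finite convex formulations for general concave Hamiltonians

Let $D=\operatorname{Dom}\sigma$, with relative interior $\operatorname{ri}D$. Call the ordered pair $(i,j)$ *regular* if $\psi\in\mathcal A$, or if $S_j-S_i$ meets $\operatorname{ri}D$.

**PROPOSITION 3.1** (constraints for one pair). *If $(i,j)$ is regular, then (2.3) holds for this pair if and only if there is $g\in\operatorname{Hyp}\psi$ such that*

$$\mathbf c_j(b)-\mathbf c_i(a)\le\ell_g(b-a)\quad\text{for all endpoints $a$ of $S_i$ and $b$ of $S_j$}. \tag{3.1}$$

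*Otherwise, (2.3) is equivalent to at most ten linear inequalities in $v$.*

*Proof.* Both sides of (3.1) are affine in $(a,b)$. Hence (3.1) extends to $S_i\times S_j$ and implies (2.3).

Conversely, assume (2.3). List the pairs of endpoints as $(a_r,b_r)$, $1\le r\le4$, with repetitions if needed. Put $z_r=b_r-a_r$ and $w_r=\mathbf c_j(b_r)-\mathbf c_i(a_r)$. Then (2.3) says that

$$\sum_r\lambda_rw_r\le\sigma\Big(\sum_r\lambda_rz_r\Big)\quad\text{for every probability vector }\lambda. \tag{3.2}$$

Suppose first that $\psi\in\mathcal A$. Then $\operatorname{Hyp}\psi$ is the sum of a compact convex set and a polyhedral cone. The same is true of

$$E=\{(\ell_g(z_r))_r:g\in\operatorname{Hyp}\psi\}-\mathbb R_+^4,$$

which is therefore closed. If $w\notin E$, some $\lambda\neq0$ satisfies $\lambda\cdot w>\sup_{w'\in E}\lambda\cdot w'$. Since $E-\mathbb R^4_+=E$, we have $\lambda\ge0$. After normalization, this contradicts (3.2). So $w\in E$, which is (3.1).

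Suppose next that $S_j-S_i$ meets $\operatorname{ri}D$. Let $W(z)$ be the maximum of $\sum\lambda_rw_r$ over the probability vectors with $\sum\lambda_rz_r=z$. This is a polyhedral concave function with domain $S_j-S_i$, and $W\le\sigma$. We use Fenchel's duality theorem [17, Theorem 31.1] in the following form: if a proper convex function dominates a proper polyhedral concave function, and the relative interior of the domain of the first meets the domain of the second, then an affine function lies between them. Thus $W\le\ell_g+\kappa\le\sigma$ for some $g$ and $\kappa$. Evaluating at $0$ gives $\kappa\le0$. Homogeneity gives $\ell_g\le\sigma$, so $g$ lies in the closed convex set $\operatorname{Hyp}\psi$. Finally $w_r\le W(z_r)\le\ell_g(z_r)$, which is (3.1).

If $(i,j)$ is not regular, only differences $b-a\in D\setminus\operatorname{ri}D$ matter in (2.3). We have $D=\{(T,Tu):T\ge0,\ u\in J\}$ for a nonempty interval $J$. Hence $D\setminus\operatorname{ri}D$ is a union of at most two sets $R$, each equal to $\{0\}$ or to a half-line from $0$, and $\sigma$ is linear on each. The set $\{(a,b)\in S_i\times S_j:b-a\in R\}$ is a polytope with at most five vertices. Inequality (2.3) is affine on it, so it suffices to impose it at these vertices. □

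Taking one auxiliary point $g_{ij}=(\rho_{ij},q_{ij})$ for each regular pair, we obtain the following result.

**THEOREM 3.2** (general concave Hamiltonians). *For every concave $\psi:\mathbb R\to\mathbb R$, the set $\mathcal M(\psi)$ has an exact formulation with at most $10n^2$ linear inequalities and at most $n^2$ convex constraints $q_{ij}\le\psi(\rho_{ij})$. For $\psi\in\mathcal A$, the linear inequalities number at most $4n^2$ and do not depend on $\psi$.*

For the Greenshields Hamiltonian $\psi(\rho)=u_0\rho(1-\rho/\rho_{\max})$, the nonlinear constraints are convex quadratic. Problem (2.4) is then a second-order cone program whenever its objective and $\mathcal F$ are given by the norms $\ell^1$, $\ell^2$, or $\ell^\infty$. This remains true if the parabola is continued by its tangents outside $[0,\rho_{\max}]$, because the hypograph is then the sum of its part over that interval and a polyhedral cone.

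## 4. Properties of monotone functions on a union of segments

In this section the plane has an arbitrary basis $e_1,e_2$, whose directions we call horizontal and vertical. The order $\le$ on points and the norm $|\cdot|_1$ refer to this basis. Let $f:\Gamma\to\mathbb R$ be affine on each $S_i$. We call $f$ *monotone* if $f(a)\le f(b)$ for all $a\le b$ in $\Gamma$. Our aim is to express monotonicity with few inequalities.

**4.1. Reduction to endpoints.**

**DEFINITION 4.1** (neighbors). *Let $p\in V$ and $e\in\{\pm e_1,\pm e_2\}$. If some $S_i$ contains $[p,p+\tau e]$ for some $\tau>0$, fix one such $\tau$ and put $p^e=p+\tau e$. Otherwise, let $p^e$ be the first point of $\Gamma$ on the half-line $p+(0,\infty)e$. If this half-line misses $\Gamma$, then $p^e$ is undefined.*

Every monotone function satisfies the following inequalities, of which there are at most $8n$:

$$f(p^{-e})\le f(p),\qquad f(p)\le f(p^{e})\qquad(p\in V,\ e\in\{e_1,e_2\}). \tag{4.1}$$

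Those involving an undefined point are omitted.

**DEFINITION 4.2** (rays). *Let $\Phi$ be the boundary of an axis-parallel rectangle that contains $\Gamma$ in its interior. The horizontal ray with origin $p\in V$ is the longest open segment that starts at $p$ in the direction $e_1$ and misses $\Gamma\cup\Phi$. The vertical ray is defined in the same way with the direction $-e_2$. Empty rays are discarded. We write $p\prec p'$ if the horizontal ray of $p$ crosses the vertical ray of $p'$.*

Rays of the same kind are pairwise disjoint, and $p\prec p'$ implies $p\le p'$.

**PROPOSITION 4.3** (reduction to endpoints). *The function $f$ is monotone if and only if (4.1) holds and $f(p)\le f(p')$ whenever $p\prec p'$.*

*Proof.* Necessity is clear. For sufficiency, we examine a steepest violation.

*Step 1: steepest violations.* Let $C$ be one of the cones $\mathbb R_+e_1$, $\mathbb R_+e_2$, and $\mathbb R_+e_1+\mathbb R_+e_2$. Suppose that $f(a)>f(b)$ for some $a,b\in\Gamma$ with $b-a\in C$. On each polytope

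$$P_{ij}=\{(a,b)\in S_i\times S_j:b-a\in C\},$$

the functions $f(a)-f(b)$ and $|b-a|_1$ are affine, and the first vanishes wherever the second does. Let $\mu$ be the largest ratio of the first to the second over all vertices with $a\ne b$ of all the $P_{ij}$. Then $\mu>0$, and

$$f(a)-f(b)\le\mu|b-a|_1 \tag{4.2}$$

holds at every vertex, hence throughout every $P_{ij}$.

From now on, fix a vertex $(a,b)$ of some $P_{ij}$ with $a\ne b$ and equality in (4.2). Let $w\in\Gamma$ satisfy $w-a\in C$ and $b-w\in C$. The inequalities (4.2) for $(a,w)$ and $(w,b)$ add up to an equality, so both are equalities. Therefore

$$f(a)>f(w)\ \text{ if } w\ne a,\qquad f(w)>f(b)\ \text{ if } w\neq b. \tag{4.3}$$

*Step 2: there is no violation on a horizontal or vertical line.* Take $C=\mathbb R_+e$ with $e\in\{e_1,e_2\}$. Near $(a,b)$, the polytope $P_{ij}$ is cut out of $S_i\times S_j$ by a single linear equation. If neither $a$ nor $b$ were an endpoint of its segment, $(a,b)$ would be interior to a segment contained in $P_{ij}$, and would not be a vertex.

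Suppose that $a\in V$; the case $b\in V$ is symmetric, with $-e$ in place of $e$. The point $a^e$ is defined because $b\in\Gamma$. If it is the first point of $\Gamma$ on the half-line, (4.3) gives $f(a)>f(a^e)$. If instead $[a,a^e]$ lies in one of the segments, apply (4.3) to a point $w\ne a$ of $[a,a^e]$ close to $a$. Since $f$ is affine on $[a,a^e]$, again $f(a)>f(a^e)$. Both cases contradict (4.1).

*Step 3: there is no violation at all.* Take $C=\mathbb R_+e_1+\mathbb R_+e_2$. By Step 2, $b-a$ is interior to $C$. So $(a,b)$ is a vertex of $S_i\times S_j$, and $a,b\in V$. Let $o$ be the point with the abscissa of $b$ and the ordinate of $a$. By (4.3), a point of $\Gamma$ on $(a,o]$ or on $[o,b)$ would give a horizontal or vertical violation. Hence both segments miss $\Gamma$, and $a\prec b$. This contradicts $f(a)>f(b)$. □

The crossings of the segments, which may be quadratic in number, thus require no inequalities of their own. It remains to compress the relation $\prec$.

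**4.2. A sparse graph for the crossing rays.** An *ordered graph* is a directed graph whose nodes $\alpha$ have positions $\pi(\alpha)$ in the plane, such that $\pi(\alpha)\le\pi(\beta)$ for every arc $\alpha\to\beta$. We start from the median construction of [9].

**LEMMA 4.4** (median splitting). *Any $m$ nodes with given positions belong to an ordered graph with $O(m\log 2m)$ nodes and arcs that has a path from $\alpha$ to $\beta$ for all given nodes with $\pi(\alpha)\le\pi(\beta)$.*

*Proof.* On the vertical line through a median abscissa, place a new node at each ordinate that occurs, and join consecutive new nodes by upward arcs. Every given node on or to the left of the line sends an arc to the new node with its ordinate. Every given node on or to the right of the line receives an arc from the new node with its ordinate. This uses $O(m)$ arcs and serves all pairs except those lying strictly on one side. Recurse on the two sides, each of which has at most $m/2$ nodes. □

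Applied directly to $V$, the lemma costs $O(n\log n)$. We will first group the rays into $O(h)$ classes at a cost of $O(n)$.

Put $H=h+1$. Subdivide $\Gamma$, $\Phi$, and the rays so that they form a plane graph. Choose a spanning tree in each of the $H$ components of $\Gamma\cup\Phi$, and thicken each tree to a closed polygonal disk. Take the disks so thin that they are disjoint, contain no crossing of two rays, and meet each ray only in two short end portions. Remove these portions from the rays. The crossings are unchanged, and the ends of the rays are now distinct points on the boundaries of the disks. Each ray keeps its origin in $V$ as a label.

Delete from each boundary a small open arc containing no end of a ray. This leaves $H$ disjoint simple polygonal paths, which we call *walls*. The rays meet the walls only at their ends.

A *system of blocks* is a family of disjoint closed subpaths of the walls, possibly single points, that covers all ends of rays. Given such a system, two horizontal rays are *equivalent* if

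- they have the same unordered pair $\{A,B\}$ of end blocks, where $A=B$ is allowed, and
- among the vertical rays with no end in $A\cup B$, they cross the same ones.

The equivalence classes are the *horizontal bundles*. *Vertical bundles* are defined symmetrically.

**LEMMA 4.5** (properties of bundles). *Consider a system of $m\ge3$ blocks.*

(i) *Suppose that a horizontal bundle and a vertical bundle have no common end block. If some ray of the first crosses some ray of the second, then every ray of the first crosses every ray of the second.*

(ii) *There are at most $4m$ bundles of each kind.*

*Proof.* For (i), apply the definition of equivalence first to the horizontal rays and then to the vertical rays.

For (ii), by symmetry we count horizontal bundles. For each block $A$, at most one bundle has both ends in $A$ and crosses none of the vertical rays with no end in $A$. Set these bundles aside, and choose one ray from each remaining bundle.

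View the plane as part of the sphere, and contract each block to a point. Since the blocks are disjoint simple polygonal paths, the chosen rays become the edges of a multigraph with $m$ vertices embedded in a sphere. Each vertical ray becomes a curve that joins vertices, passes through no vertex, and crosses each edge at most once, transversally. Add bridges inside faces until the multigraph is connected.

We claim that every face has length at least three. Since $m\ge3$, a shorter face is bounded either by one loop or by two distinct edges with the same ends. These edges are not bridges, so they are chosen rays, and each has the face on exactly one side. Let $\{A,B\}$ be their ends. A vertical ray with no end in $A\cup B$ starts and finishes outside the closure of the face. It therefore crosses the boundary of the face an even number of times. In the case of one loop, no such ray crosses the loop, so its bundle was set aside. In the case of two edges, every such ray crosses both or neither, so the two edges are equivalent. Both conclusions contradict the choice of the edges.

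Euler's formula now bounds the number of edges by $3m-6$. At most $m$ bundles were set aside, which proves (ii). □

**PROPOSITION 4.6** (sparse graph). *There is an ordered graph $G$ with $O(n+h\log h)$ nodes and arcs that contains each $p\in V$ as a node with position $p$, and has a path from $p$ to $p'$ whenever $p\prec p'$.*

*Proof.* Give a horizontal bundle the position equal to the coordinatewise maximum of the origins of its rays. Give a vertical bundle the coordinatewise minimum. Since $p\prec p'$ implies $p\le p'$, Lemma 4.5(i) has the following consequence.

$(*)$ If a horizontal bundle $R$ and a vertical bundle $R'$ have no common end block and contain a pair of crossing rays, then $\pi(R)\le\pi(R')$.

*Initialization.* Make each end of a ray a block. There are at most $8n$ blocks. There are at least four, because a rightmost point of $V$ has a horizontal ray and a lowest point of $V$ has a vertical ray. Every bundle is a single ray. The nodes of $G$ include $V$ and every bundle that occurs during the construction. Add an arc from each $p\in V$ to its horizontal ray, and from the vertical ray of $p$ to $p$, when these rays exist.

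*Merging.* Suppose that there are $m>2H$ blocks. Then at least $m-H>m/2$ pairs of blocks are consecutive on a wall. There are at most $8m$ bundles, each bundle has at most two end blocks, and each block is in at most two consecutive pairs. By averaging, there is a consecutive pair $A,B$ such that at most $64$ bundles have an end in $A\cup B$. Call these bundles *active*.

Add an arc $R\to R'$ for every active horizontal $R$ and active vertical $R'$ with $\pi(R)\le\pi(R')$. Then replace $A$ and $B$ by the smallest subpath containing both.

The inactive bundles are unchanged. Equivalent rays remain equivalent, since they still have the same end blocks and are tested against a subset of the previous rays. So each active bundle is contained in a bundle of the new system. When the inclusion is strict, add an arc from the old bundle to the new one if they are horizontal, and from the new one to the old one if they are vertical. These arcs respect the order of the positions.

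One merge adds at most $64$ nodes and $64+32^2$ arcs, and there are fewer than $8n$ merges.

*Termination.* We stop when $m\le2H$. We still have $m\ge4$, so at most $16H$ bundles remain. Apply Lemma 4.4 to them, at a cost of $O(H\log H)$.

*Existence of the paths.* Let $p\prec p'$. At every stage there is a path from $p$ to the current bundle $R$ of its horizontal ray, and a path to $p'$ from the current bundle $R'$ of its vertical ray. Initially, $R$ and $R'$ have no common end block. If this is still true at termination, $(*)$ and Lemma 4.4 give a path from $R$ to $R'$. Otherwise, consider the first merge that gives them a common end block. Just before it, both bundles are active and $(*)$ applies, so the arc $R\to R'$ was added. □

**4.3. Linear description of monotonicity.**

**PROPOSITION 4.7** (monotonicity constraints). *The function $f$ is monotone if and only if (4.1) holds and there are numbers $y_\alpha$, indexed by the nodes of $G$, such that*

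$$y_p=f(p)\quad(p\in V),\qquad y_\alpha\le y_\beta\quad\text{for every arc }\alpha\to\beta. \tag{4.4}$$

*Proof.* Sufficiency follows from Propositions 4.3 and 4.6. If $f$ is monotone, put

$$y_\alpha=\max\{f(p):p\in V,\ p\le\pi(\alpha)\},$$

with $y_\alpha=\min_Vf$ if this set is empty. Then $y_p=f(p)$ by monotonicity, and the arc inequalities hold because $G$ is ordered. □

## 5. Linear programming formulations for piecewise affine Hamiltonians

**5.1. Explicit form of the model constraints.** Let $K\ge2$ and

$$\psi(\rho)=\min_{1\le k\le K}(u_k\rho+d_k),\qquad u_1>\dots>u_K, \tag{5.1}$$

where the breakpoints $\rho_k=(d_{k+1}-d_k)/(u_k-u_{k+1})$ satisfy

$$\rho_1\le\dots\le\rho_{K-1}. \tag{5.2}$$

Every concave PWA function with $K$ pieces has this form, and $K=2$ is the triangular case. For $1\le k<K$, put $g_k=(\rho_k,u_k\rho_k+d_k)$, and let $C_k$ be the cone generated by $(1,u_k)$ and $(1,u_{k+1})$.

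**PROPOSITION 5.1** (decomposition into monotonicity conditions). *We have $v\in\mathcal M(\psi)$ if and only if the following conditions hold:*

(i) *$\mathbf c_i=\mathbf c_j$ on $S_i\cap S_j$ for all $i,j$;*

(ii) *for each $k<K$, the function $f_k=\ell_{g_k}-\mathbf c$ is monotone on $\Gamma$ in the basis $(1,u_k),(1,u_{k+1})$.*

*Proof.* By (5.2), the lines with indices $k$ and $k+1$ both attain the minimum (5.1) at $\rho_k$. Thus $\psi(\rho)-u\rho$ is maximal at $\rho_k$ when $u\in[u_{k+1},u_k]$. It is unbounded above when $u\notin[u_K,u_1]$. Hence $\sigma=\ell_{g_k}$ on $C_k$, and $\sigma=+\infty$ outside $\bigcup_kC_k$. The conditions (2.3) with $a=b$ amount to (i). Given (i), the conditions with $b-a\in C_k$ read $f_k(a)\le f_k(b)$. □

**THEOREM 5.2** (PWA Hamiltonians). *Let $\psi$ be concave and PWA with $K\ge2$ pieces. For any $n$ segments whose union has $h$ connected components, $\mathcal M(\psi)$ has an exact formulation by*

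$$O\big(K(n+h\log h)\big)$$

*linear constraints, each involving at most four variables. The implied constant is absolute. The formulation can be built with a number of arithmetic operations and comparisons polynomial in $n$ and $K$.*

*Proof.* Condition (i) of Proposition 5.1 only needs to be imposed at the endpoints of the nonempty intersections $S_i\cap S_j$. This gives homogeneous linear equations with at most four variables each. Since $v$ has at most $2n$ coordinates, a maximal independent subfamily has at most $2n$ members and implies the others. We keep only this subfamily.

Under (i), each $f_k$ is affine on every segment. Its value at a fixed point of $\Gamma$ is an affine function of at most two coordinates of $v$, and of one coordinate if the point is in $V$. For each $k$, Proposition 4.7 expresses condition (ii) by the $O(n+h\log h)$ constraints (4.1) and (4.4), with a separate vector $y$. Each of these constraints involves at most three variables.

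The construction requires segment intersections, sorting, Gaussian elimination, and $O(n)$ computations of the bundles for each $k$. The order of the ends of the rays on a wall is obtained by walking around the corresponding tree. All these steps are polynomial. □

Suppose that the norm in (2.4) is $\ell^1$ or $\ell^\infty$ and that $\mathcal F$ is a ball for one of these norms. The objective and the observations then add only $O(n)$ coefficients. The feasibility, reconciliation, and assimilation problems are therefore linear programs of size $O(K(n+h\log h))$.

**5.2. Unknown and non-PWA Hamiltonians.** The neighbors and the graphs above depend only on the segments and on the wave speeds $u_k$. The intercepts $d_k$ enter only through the points $g_k$, which are linear in $d$. Condition (5.2) is also linear in $d$. This proves the following statement.

**COROLLARY 5.3** (joint estimation). *Fix $u_1>\dots>u_K$, and let $\psi_d$ be given by (5.1). The set of pairs $(v,d)$ satisfying (5.2) and $v\in\mathcal M(\psi_d)$ has an exact linear formulation of size $O(K(n+h\log h))$.*

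For instance, the capacity of a triangular Hamiltonian with known wave speeds can be a variable of the same program.

Next, we combine Theorem 5.2 with the classical rate of approximation of concave functions by PWA functions [18]. Let $\tau$ be the decision variable associated with the function $(t,x)\mapsto t$.

**COROLLARY 5.4** (approximate formulations). *Let $\psi$ be affine on each side of an interval $I$ of length $L$, and let its two extreme slopes differ by $U>0$. For every $\varepsilon>0$, there is a set $\mathcal P$ with an exact linear formulation of size*

$$O\big((1+\sqrt{LU/\varepsilon})(n+h\log h)\big)$$

*such that $\mathcal P\subset\mathcal M(\psi)\subset\mathcal P+\varepsilon\tau$. Replacing $\mathcal M(\psi)$ by $\mathcal P$ in (2.4) keeps $v$ exactly compatible with $\psi$ and raises the optimal value by at most $\varepsilon\|\tau\|$.*

*Proof.* Let $m=1+\lfloor\sqrt{LU/\varepsilon}\rfloor$. Divide $I$ into $m$ equal parts. Divide the range of slopes into $m$ equal parts as well, and for each dividing slope add a knot in $I$ at which it is a supergradient. This gives at most $2m$ cells. Each has length at most $L/m$, and the slope varies by at most $U/m$ inside it.

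Let $\psi_0$ interpolate $\psi$ linearly on the cells and equal $\psi$ outside $I$. Then $\psi_0$ is concave, and $0\le\psi-\psi_0\le LU/m^2\le\varepsilon$. Adding $\varepsilon$ to a Hamiltonian adds $\varepsilon T$ to $\sigma(T,X)$. By (2.3),

$$\mathcal M(\psi_0)\subset\mathcal M(\psi)\subset\mathcal M(\psi_0+\varepsilon)=\mathcal M(\psi_0)+\varepsilon\tau.$$

Take $\mathcal P=\mathcal M(\psi_0)$ and apply Theorem 5.2. □

**5.3. Example: fixed and mobile traffic sensors.** Consider a road with a detector at each end, both recording over the whole time horizon, and $m$ probe vehicles with polygonal trajectories. Then $h\le m+2$, whatever the sampling rates and the number of overtakings. If every trajectory starts at the upstream detector and one of them reaches the downstream detector, then $h=1$. For a triangular Hamiltonian, the program then has size $O(n)$, whereas the pairwise formulation of [10] has on the order of $n^2$ constraints.

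These bounds are asymptotic, and we report no numerical experiments. The constant in Proposition 4.6 has not been optimized. Taking for $G$ the graph of Lemma 4.4 on $V$ gives a simpler exact formulation, of size $O(Kn\log 2n)$.

## 6. Lower bounds on the size of exact formulations

**6.1. Connected data.**

**PROPOSITION 6.1** (linear lower bound). *If $\Gamma$ is connected and $n\ge2$, every exact polynomial formulation of $\mathcal M(\psi)$ has size at least $n$.*

*Proof.* The set $\mathcal M(\psi)$ is nonempty. Each $S_i$ meets another segment, so adding a nonzero constant to $\mathbf c_i$ alone destroys compatibility. Hence, for each $i$, some coordinate belonging to $\mathbf c_i$ occurs in the formulation. In a linear formulation this already gives $n$ nonzero coefficients.

For a polynomial formulation of size $s<n$, take $v\in\mathcal M(\psi)$ with all values positive, which is possible after adding a common constant. Multiply each $\mathbf c_i$ by $e^{\theta_i}$ and leave the auxiliary variables fixed. All $s$ monomials are preserved if $\theta\in\mathbb R^n$ satisfies $s$ homogeneous linear equations. Such a $\theta$ preserves compatibility, so it is constant by connectedness. Hence the $s$ equations have rank at least $n-1$. It follows that $s=n-1$ and that the constant vectors are solutions. Then $\mathcal M(\psi)$ is invariant under positive scaling, and the $s$ exponent vectors of the equations are independent.

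If some constraint has a nonzero monomial at our point, independence gives a $\theta$ that multiplies all monomials of that constraint by $e$ and preserves all other monomials. If all monomials vanish at our point, take any nonconstant $\theta$. In both cases $\theta$ is nonconstant and every constraint remains satisfied, a contradiction. □

For fixed $K$, Theorem 5.2 is thus optimal up to a constant factor on every connected configuration with $n\geq 2$.

**6.2. General Hamiltonians.** In this subsection $n\ge2$, and the segments are the points

$$a_i=(t_i,t_i^2),\qquad t_i=2^{-i-2}\qquad(1\le i\le n),$$

with values $v_i$. For a pair $e=(i,j)$ with $i<j$, write

$$\Delta_e(v)=v_i-v_j,\qquad z_e=a_i-a_j=T_e\,(1,u_e).$$

Here $T_e=t_i-t_j>0$, and the speeds $u_e=t_i+t_j$ are distinct multiples of $2^{-n-2}$ in $(0,1/3)$.

The first bound uses the familiar method of counting algebraically independent parameters.

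**PROPOSITION 6.2** (polynomial formulations). *Consider the $C^1$ Hamiltonian*

$$\psi(\rho)=\min_{|u|\le1/3}\big(u\rho+\exp(2^u)\big),$$

*which belongs to $\mathcal A$. For the points above, every exact formulation of $\mathcal M(\psi)$ by polynomial equations and inequalities with real coefficients has size at least $n(n-1)/2$.*

*Proof.* The function $\exp(2^u)$ is smooth and strictly convex. Hence $\psi$ is $C^1$, it belongs to $\mathcal A$, and $\sigma(1,u)=\exp(2^u)$ for $|u|\le1/3$ by biconjugation. By (2.3), and since the restrictions of the functions $\ell_g$ with $g\in\operatorname{Hyp}\psi$ are compatible,

$$\sup_{v\in\mathcal M(\psi)}\Delta_e(v)=\sigma(z_e)=T_e\exp(2^{u_e}). \tag{6.1}$$

Put $N=2^{n+2}$. The number $2^{1/N}$ has degree $N$ by Eisenstein's criterion, and the $2^{u_e}$ are distinct powers of it with exponents between $0$ and $N-1$. They are therefore linearly independent over $\mathbb Q$. The Lindemann–Weierstrass theorem [2] states that the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent. Since the $T_e$ are nonzero rationals, the $n(n-1)/2$ numbers (6.1) are algebraically independent.

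Now take a formulation of size $s$, and let $\mathbb F$ be the field generated by its coefficients. Its transcendence degree is at most $s$. By the Tarski–Seidenberg theorem [5], the set $\Delta_e(\mathcal M(\psi))\subset\mathbb R$ is described by finitely many sign conditions on polynomials with coefficients in $\mathbb F$. Its supremum, being finite, is algebraic over $\mathbb F$. Thus $s\ge n(n-1)/2$. □

This bound covers linear, quadratic, and mixed binary programs. It does not cover formulations that use $q\le\psi(\rho)$ as an elementary constraint, as Theorem 3.2 does. We treat these next.

**PROPOSITION 6.3** (formulations through the hypograph). *For the points above, let $Q\subset\mathbb R^n\times(\mathbb R^2)^s$ be any convex set such that, for all $\psi\in\mathcal A$,*

$$\mathcal M(\psi)=\{v:\ (v,g_1,\dots,g_s)\in Q\text{ for some }g_1,\dots,g_s\in\operatorname{Hyp}\psi\}.$$

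*Then $s\ge n(n-1)/2$.*

*Proof.* Since $\mathcal M(\psi)$ depends on $\psi$, we have $s\ge1$. Fix a pair $e$ and a point $(v,g_1,\dots,g_s)\in Q$, with $g_k=(\rho_k,q_k)$. The affine Hamiltonian $u_e\rho+\max_k(q_k-u_e\rho_k)$ has all the $g_k$ in its hypograph. Hence (2.3) gives $\Delta_e(v)\le\max_k\ell_{g_k}(z_e)$.

The image of $Q$ under the linear map with components $\ell_{g_k}(z_e)-\Delta_e(v)$ is therefore disjoint from the open negative orthant. By separation, there is a probability vector $\lambda^e$ such that

$$\Delta_e(v)\le\sum_k\lambda_k^e\,\ell_{g_k}(z_e)\quad\text{on }Q. \tag{6.2}$$

It suffices to show that the supports of the $\lambda^e$ are pairwise disjoint.

Take $e=(i,j)$ and $e'$ with $u_{e'}<u_e$. For $u\in(u_{e'},u_e)$, put

$$\psi(\rho)=u\rho-\operatorname{dist}(\rho,[0,1]),\qquad \omega(t,x)=ut-x,$$

and let $\delta=-\omega(z_e)>0$ and $\eta=\omega(z_{e'})>0$. Let $F:\mathbb R\to\mathbb R$ be continuous, with slope $0$ on the interval $[\omega(a_i),\omega(a_j)]$ of length $\delta$, and slope $1$ elsewhere. Set $v_l=F(\omega(a_l))$ for all $l$.

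The points $(0,0)$ and $(1,u)$ lie in $\operatorname{Hyp}\psi$, so $\sigma\ge\max(0,\omega)$. Since $F$ is nondecreasing and $1$-Lipschitz, $v$ satisfies (2.3). Moreover,

$$\Delta_e(v)=0,\qquad \Delta_{e'}(v)\ge\eta-\delta.$$

Choose $g_1,\dots,g_s\in\operatorname{Hyp}\psi$ with $(v,g_1,\dots,g_s)\in Q$.

Since $0<u_e-u<1$, every $g\in\operatorname{Hyp}\psi$ satisfies $\ell_g(z_e)\le0$, with equality only at $g=(0,0)$. By (6.2), $g_k=(0,0)$ for all $k\in\operatorname{supp}\lambda^e$. Since $0<u-u_{e'}<1$, every $g\in\operatorname{Hyp}\psi$ satisfies $\ell_g(z_{e'})\le\eta$. Inequality (6.2) for $e'$ now gives

$$\eta-\delta\le\eta\Big(1-\sum_{k\in\operatorname{supp}\lambda^e}\lambda_k^{e'}\Big).$$

The last sum is thus at most $\delta/\eta$. It does not depend on $u$, and $\delta/\eta\to0$ as $u\uparrow u_e$. Hence it vanishes, and the supports are disjoint. □

## 7. Conclusion

For PWA data, the data assimilation and data reconciliation problems of [10] have an exact finite convex formulation for every finite concave Hamiltonian. Quadratic size is necessary in general for the two kinds of formulation considered in section 6.2. For PWA Hamiltonians, size $O(K(n+h\log h))$ suffices, and this is optimal for fixed $K$ and connected data. We do not know whether the term $h\log h$ or the linear dependence on $K$ can be reduced.
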